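# Amplifying Pure Differential Privacy at Near-Linear Cost in Euclidean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Private estimators, including reward estimators trained on human preferences, are often analyzed or deployed only at a large privacy budget. We ask how much more data it takes to lower the budget from $\varepsilon_0$ to $\varepsilon$. For large $\varepsilon_0$, subsampling multiplies the sample size by about $e^{\varepsilon_0}/\varepsilon$, and it fails in general under label privacy. We show that a trusted curator needs only a factor $\widetilde O(\varepsilon_0/\varepsilon)$, for every purely $\varepsilon_0$-private estimator with values in a Euclidean ball. The mean squared error at most doubles, up to an additive tolerance that enters the factor polylogarithmically. The bound does not depend on the dimension or on the data domain, and it covers standard, label and labeler-level privacy. If the target is $\rho$-concentrated privacy, a factor $\widetilde O(1+\sqrt{\varepsilon_0/\rho})$ suffices. For large $\varepsilon_0$, both factors are worst-case optimal up to logarithms. The construction uses the output distribution of the given estimator, and we do not claim computational efficiency. Purity is essential: in one mean estimation problem, passing from $(\varepsilon_0,\delta)$ to $(1,\delta)$ with $\delta=e^{-\varepsilon_0}$ requires a factor $e^{\Omega(\varepsilon_0)}$. The cost can also be exponential in the local model.

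## 1. Introduction

Reward models for language generation are fitted to comparisons made by people, and the fitted model can disclose what those people prefer. Differential privacy (DP) limits this disclosure through a budget $\varepsilon$. When prompts and responses are public, the natural requirement is label DP (Ghazi et al., 2021), which protects only the feedback.

Chowdhury & Zhou (2023) study linear reward estimation under label DP. Their maximum likelihood estimator, computed from Randomized Response (RR) labels, comes with an error bound only when $\varepsilon>2LB$, where $L$ and $B$ bound the features and the parameter. To reach smaller budgets they change the algorithm and add a coverage assumption. Later work removes the threshold through a debiased loss (Chowdhury et al., 2024) or a new analysis of the likelihood (Weng et al., 2026). Each of these arguments is specific to its estimator. They leave a general question: *does an accurate estimator at a weak budget $\varepsilon_0$ imply one at a strong budget $\varepsilon$, and at what cost in data?*

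The usual tool is subsampling (Kasiviswanathan et al., 2011; Balle et al., 2018). Under standard DP it multiplies the sample size by $(e^{\varepsilon_0}-1)/(e^\varepsilon-1)$. This allows the possibility that a large budget saves exponentially much data. Under label DP, subsampling need not reduce the budget at all, because the output may reveal the public features of the sampled records.

**Our contributions.** We consider estimators with values in a Euclidean ball, under squared error.

1. We convert any $n$-sample, purely $\varepsilon_0$-DP estimator into an $\varepsilon$-DP estimator of comparable error, using $\widetilde O(n\varepsilon_0/\varepsilon)$ samples for $\varepsilon\le\varepsilon_0$. The same algorithm attains $\rho$-zero-concentrated DP (zCDP) with $\widetilde O(n+n\sqrt{\varepsilon_0/\rho})$ samples. It needs a trusted curator, but no statistical model and no bound on the size of the data domain (Section 3).
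2. We show that both factors are worst-case optimal up to logarithms when $\varepsilon_0$ is large (Proposition 4.1).
3. We show that an approximately private estimator can require an exponential factor (Theorem 4.2). A large budget can therefore save exponentially much data under approximate DP, but only a near-linear factor under pure DP.

We also show that the conversion fails in the local model and for general tasks other than estimation.

## 2. Preliminaries

A dataset is a tuple of records, each with a public part and a sensitive part. Two datasets are *neighbors* if they differ only in the sensitive part of one record. The set of sensitive values is arbitrary and may be infinite. There are three main cases.

- **Standard DP.** The whole record is sensitive.
- **Label DP.** A record is a pair $(x_i,y_i)$ and only $y_i$ is sensitive. In the Bradley–Terry–Luce (BTL) model, $x_i$ is the feature difference of two responses and $\mathbb P[y_i=1\mid x_i]=\sigma(x_i^\top\theta^*)$, where $\sigma(z)=1/(1+e^{-z})$.
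- **Labeler-level DP.** A record contains all comparisons made by one person, and all of its labels are sensitive.

**Definition 2.1 (DP and zCDP).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbors $\mathcal D,\mathcal D'$ and all events $E$,
$$\mathbb P[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(\mathcal D')\in E]+\delta .$$
It is *purely* $\varepsilon$-DP, or simply $\varepsilon$-DP, if $\delta=0$. It is $\rho$-zCDP if, for all neighbors and all $r>1$, the Rényi divergence of order $r$ between the two output laws is at most $r\rho$.

Pure budgets and zCDP parameters add under adaptive composition, and both are preserved by post-processing. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun & Steinke, 2016).

**Assumption 2.2 (Base estimator).** The estimator $\mathcal M$ takes $n$ records, is $\varepsilon_0$-DP for some $\varepsilon_0>0$, and has values in $\Theta_B=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$.

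**Performance measure.** We use the mean squared error (MSE) $\mathbb E\|\widehat\theta-\theta^*\|^2$. Any Euclidean norm determined by the public data can be used after a change of coordinates. An example is the norm $\|\cdot\|_{\Sigma_{\mathcal D}+\lambda I}$ built from the feature covariance. We write $W_2$ for the quadratic Wasserstein distance.

## 3. Amplification under Pure Privacy

Split a dataset of $kn$ records by position into $k$ blocks of size $n$. Let $\mu_j$ be the output distribution of $\mathcal M$ on block $j$, and set
$$\bar\mu=\frac1k\sum_{j=1}^k\mu_j,\qquad \bar m=\int\omega\,d\bar\mu(\omega),\qquad V=\int\|\omega-\bar m\|^2\,d\bar\mu(\omega).$$
The average $\bar m$ is at least as accurate as $\mathcal M$ on a random block. It therefore suffices to release $\bar m$ with squared error of order $V$.

Let $m(p)$ denote the mean of a distribution $p$. For a tuple $P=(p_1,\dots,p_k)$ of distributions on $\Theta_B$, define
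$$m(P)=\frac1k\sum_j m(p_j),\qquad u(P)=\frac1k\sum_j\|m(p_j)-m(P)\|^2,\qquad v(P)=\frac1k\sum_j\int\|\omega-m(P)\|^2dp_j .$$
Note that $0\le u(P)\le v(P)$. For a precision $\tau>0$ and an integer $K$, define the potential
$$F_\tau(z)=\inf_P\Big\{\frac\tau2\|z-m(P)\|^2+\frac{\tau}{2K}\big(u(P)+v(P)\big)+\frac Kk\sum_{j=1}^k\mathrm{KL}(p_j\|\mu_j)\Big\}.\tag{1}$$

This is the cost of reweighting the outputs of all blocks so that their average lies near $z$ and their spread stays small. The data enter only through the last term, which one record can change by at most $K\varepsilon_0/k$.

A single draw from the density proportional to $e^{-F_\tau}$ does not suffice. At low precision it is too noisy. At high precision it may land near unlikely outputs on which the blocks happen to agree. Algorithm 1 therefore doubles the precision repeatedly and ties each draw to the previous one.

Let $\mathcal C\subseteq\Theta_B$ be the closed convex hull of all values that $\bar m$ takes as the sensitive parts vary. This set is public.

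**Algorithm 1** Amplification by Reweighting

1. **Parameters:** base estimator $\mathcal M$; dataset of $kn$ records; tolerances $\alpha,\beta\in(0,1]$.
2. Set $D=\min\{d,\lceil n\varepsilon_0\rceil\}$, $\;T=\lceil\log_2(512D/\beta^4)\rceil$, $\;K=\lceil5T^2/\alpha\rceil$ and $\tau_0=\beta^2/(16B^2)$.
3. Draw $z_0\sim\mathcal N(0,I/\tau_0)$.
4. For $t=1,\dots,T$, set $\tau_t=2\tau_{t-1}$ and draw $z_t$ from the density proportional to
$$\exp\Big(-\frac{\tau_t}2\|z-z_{t-1}\|^2-F_{\tau_t}(z)\Big).$$
5. **Output** the Euclidean projection $\widehat\theta_{\rm AMP}=\Pi_{\mathcal C}(z_T)$.

**Lemma 3.1 (Privacy).** *Under Assumption 2.2, $\widehat\theta_{\rm AMP}$ is both $\varepsilon$-DP and $\rho$-zCDP, with*
$$\varepsilon=\frac{11\,T^3\varepsilon_0}{\alpha k},\qquad\rho=\frac{64\,T^5\varepsilon_0}{\alpha^2k^2}.$$

**Theorem 3.2 (Error of the amplified estimator).** *Under Assumption 2.2, on every dataset,*
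$$\mathbb E\|\widehat\theta_{\rm AMP}-\bar m\|^2\le\alpha V+\beta B^2.\tag{2}$$
*Consequently, for every $\theta\in\mathbb R^d$,*
$$\mathbb E\|\widehat\theta_{\rm AMP}-\theta\|^2\le\frac{1+\alpha}k\sum_{j=1}^k\int\|\omega-\theta\|^2d\mu_j+\Big(1+\frac1\alpha\Big)\beta B^2.\tag{3}$$

The proofs are in Appendices A and B. Setting $\alpha=1$ and averaging (3) over the data gives the main consequence.

**Corollary 3.3 (Near-linear amplification).** *Let $\mathcal M$ satisfy Assumption 2.2, and run Algorithm 1 with $\alpha=1$. The output is $\varepsilon$-DP if $k\ge11T^3\varepsilon_0/\varepsilon$, and it is $\rho$-zCDP if $k\ge8T^{5/2}\sqrt{\varepsilon_0/\rho}$. For i.i.d. records from any distribution, and any target $\theta^*$,*
$$\mathbb E\|\widehat\theta_{\rm AMP}-\theta^*\|^2\le2\,\mathbb E\|\mathcal M(\mathcal D_n)-\theta^*\|^2+2\beta B^2,$$
*where $\mathcal D_n$ consists of $n$ records. Here $T=O(\log(2\lceil n\varepsilon_0\rceil/\beta))$ in every dimension.*

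**Cost of privacy.** Fix any family of distributions with targets in $\Theta_B$. Let $n^*(\varepsilon,r)$ be the least sample size at which an $\varepsilon$-DP estimator has worst-case MSE at most $r^2$. Take $\varepsilon\le\varepsilon_0$ and $0<r\le B$, and put $n_0=n^*(\varepsilon_0,r)$. Choosing $\beta=r^2/B^2$ gives
$$\varepsilon\,n^*(\varepsilon,2r)\le C\,\varepsilon_0n_0\,\log^3\!\big(2\lceil n_0\varepsilon_0\rceil B/r\big)$$
for an absolute constant $C$. Up to logarithms, upper bounds thus pass to smaller budgets at a linear rate, and lower bounds pass to larger ones.

For reward estimation, take $\mathcal M$ to be the RR likelihood estimator of Chowdhury & Zhou (2023) with $\varepsilon_0=2LB+1$. For any $\varepsilon\le1$, a curator matches its MSE, in the sense of Corollary 3.3, with $\widetilde O((1+LB)n/\varepsilon)$ comparisons. The conversion adds no coverage assumption and no factor exponential in $LB$.

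**Extension to labeler-level privacy.** Suppose that each labeler supplies $\ell$ labels and that $\mathcal M$ is $\varepsilon_1$-label DP. By group privacy, $\mathcal M$ is $\ell\varepsilon_1$-DP at the labeler level. Corollary 3.3 then gives labeler-level $\rho$-zCDP with $\widetilde O(1+\sqrt{\ell\varepsilon_1/\rho})$ times as many labelers. Ghazi et al. (2023) obtain a generic square-root saving under approximate DP when all items are i.i.d. Our comparison with $\mathcal M$ allows arbitrary dependence within a labeler.

*Remark 3.4 (Infinite dimension).* The results extend to separable Hilbert spaces, with $2\beta$ in place of $\beta$ in the error bounds. By group privacy, every possible $\bar\mu$ is at most $e^{n\varepsilon_0}\nu$ for one public distribution $\nu$. Hence a public finite-dimensional subspace captures all but $\beta B^2$ of the second moment of every $\bar\mu$. Project onto this subspace first.

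**Comparison with black-box transformations.** Sample-and-aggregate (Nissim et al., 2007) ignores the privacy of the base estimator, and the number of blocks it needs grows polynomially with $d$ in the worst case. The transformation from robustness of Asi et al. (2023) also pays for the dimension. Steinke & Steinke (2026) treat real-valued statistics.

The closest earlier argument that we know is the representation argument of Beimel et al. (2019). Running $\mathcal M$ about $e^{n\varepsilon_0}$ times on dummy data gives a public list that is likely to contain an accurate output. For classification at constant accuracy, selecting from the list by empirical error already gives a linear conversion. A general estimation problem has no such score. Selecting by a vote among blocks then takes of order $n\varepsilon_0/\varepsilon$ blocks, so the total sample size is quadratic in $n$. Corollary 3.3 replaces the extra factor $n$ by a polylogarithm.

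**Comparison with query release.** Take $n=1$ and let $\mathcal M$ apply RR to a record from a finite domain and then embed it in $\Theta_B$. Then (2) recovers, up to logarithms, the Euclidean query release rates of Nikolov (2023) for pure DP and of Nikolov et al. (2013) for approximate DP. Our last step is the projection step of the latter paper. Fitzsimons (2026) combines a likelihood envelope with Maurey's sampling argument to settle pure-DP release of linear queries in the maximum norm. Our bound (7) is a related use of averaging. These works concern linear statistics and pay for the size of the domain.

Each round of Algorithm 1 is a regularized exponential mechanism (McSherry & Talwar, 2007; Gopi et al., 2022). The doubling schedule follows the localization methods of Eldan (2013) and Feldman et al. (2020).

## 4. Limits of Amplification

All proofs for this section are in Appendix C. We begin with a standard packing example.

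**Proposition 4.1 (Optimality).** *For all $n$ and $\varepsilon_0$ with $n\varepsilon_0\ge40$, there is a problem with $B=1$ in which an $\varepsilon_0$-DP estimator has MSE at most $1/50$ from $n$ records. Worst-case MSE at most $1/8$ requires at least $n\varepsilon_0/(4\varepsilon)$ records under $\varepsilon$-DP, and at least $\sqrt{n\varepsilon_0/(4\rho)}$ records under $\rho$-zCDP.*

The factor $\varepsilon_0/\varepsilon$ is thus necessary for all such $n$. The factor $\sqrt{\varepsilon_0/\rho}$ is necessary already for $n=1$.

The potential (1) reweights very unlikely outputs, and only pure DP controls how their probabilities change. No other construction can avoid this restriction.

**Theorem 4.2 (Approximate privacy can cost an exponential factor).** *Let $\varepsilon_0\ge30$ and $0<\delta\le e^{-\varepsilon_0}$, and suppose that*
$$\Gamma:=\frac{\varepsilon_0\,e^{\varepsilon_0/10}}{20\log(1/\delta)}\ge1 .$$
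*There are a dimension $d$, a sample size $n\le\lceil\delta^{-1/2}\rceil$ and a family of distributions on $\Theta_2$ such that, under standard DP:*

1. *some $(\varepsilon_0,\delta)$-DP estimator of the mean has MSE at most $10^{-3}$ on the whole family from $n$ records;*
2. *every $(1,\delta)$-DP estimator using at most $\Gamma n$ records has worst-case MSE at least $1/2$.*

For $\delta=e^{-\varepsilon_0}$ the factor is $\Gamma=e^{\varepsilon_0/10}/20$.

The curator is also necessary, even in the BTL model.

**Proposition 4.3 (Local model).** *Let $\varepsilon_0\ge1$, and consider the scalar BTL model with $x_i=1$ and $\theta^*\in\{-\varepsilon_0,-\varepsilon_0-1\}$. With RR at budget $\varepsilon_0$, MSE at most $1/200$ is attainable from $O(e^{\varepsilon_0})$ labels. Every sequentially interactive, locally $\varepsilon$-DP protocol with worst-case MSE at most $1/16$ needs at least $e^{2\varepsilon_0}/(8(e^\varepsilon-1)^2)$ labels.*

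Finally, label DP admits no amplification for arbitrary tasks, whether by subsampling or otherwise.

**Proposition 4.4 (Tasks other than estimation).** *Let prompts be uniform on $\{1,\dots,M\}$, with labels $y=f(s)$ for an unknown binary function $f$. The task is to output some pair $(s,f(s))$. One record gives success probability $\sigma(\varepsilon_0)$ under $\varepsilon_0$-label DP. With $N$ records, every $\varepsilon$-label DP algorithm has worst-case success probability at most $\sigma(\varepsilon)+N^2/(2M)$.*

## 5. Conclusion

For bounded Euclidean estimation with a trusted curator, a pure privacy budget can be exchanged for data at a linear rate, up to logarithms. Under approximate DP and in the local model, the rate can be exponential.

The upper bound has two limitations. First, Algorithm 1 needs the distributions $\mu_j$, including their tails. Its densities are strongly log-concave, but evaluating them may be intractable. Second, because of the factor $T^3$, it improves on subsampling under standard DP only when $\varepsilon_0$ exceeds a constant multiple of $\log T$. We do not know whether this factor is necessary. It also remains to determine whether the conversion extends to arbitrary norms, or to base estimators that satisfy only zCDP.

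## A. Derivation of the privacy guarantee

Put $c=2/(K-2)$. The parameters of Algorithm 1 satisfy
$$T\ge9,\qquad\frac{5T^2}\alpha\le K\le\frac{5.1T^2}\alpha,\qquad2Tc\le\frac{4T}{5T^2-2}\le0.1 .\tag{4}$$

We use two classical inequalities (Bobkov & Ledoux, 2000; Otto & Villani, 2000).

**Fact A.1.** *Let $Q$ have density $e^{-U}$ on $\mathbb R^d$, where $U$ is $s$-strongly convex.*

1. *For every $G$-Lipschitz function $f$, $\;\log\mathbb E_Qe^f\le\mathbb E_Qf+G^2/(2s)$.*
2. *For every distribution $Q'$, $\;W_2^2(Q',Q)\le(2/s)\,\mathrm{KL}(Q'\|Q)$.*

**Lemma A.2.** *Let $Q$ and $Q'$ both be as in Fact A.1, and let $f=\log(dQ/dQ')$ be $G$-Lipschitz. Then $W_2(Q,Q')\le G/s$, and the Rényi divergence satisfies $D_r(Q\|Q')\le rG^2/(2s)$ for all $r>1$.*

*Proof.* Since $\mathbb E_Qe^{-f}=1$, part 1 applied to $-f$ gives $\mathrm{KL}(Q\|Q')=\mathbb E_Qf\le G^2/(2s)$. Part 2 then bounds $W_2$. Part 1 applied to $(r-1)f$ gives
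$$(r-1)D_r(Q\|Q')=\log\mathbb E_Qe^{(r-1)f}\le\big((r-1)+(r-1)^2\big)\frac{G^2}{2s}.\qquad\square$$

**Lemma A.3.** *Let $F_\tau$ and $F'_\tau$ be the potentials of two neighboring datasets.*

1. *For every $a$, the function $z\mapsto\frac\tau2\|z-a\|^2+F_\tau(z)$ is $(1-c)\tau$-strongly convex.*
2. *$|F_\tau-F'_\tau|\le K\varepsilon_0/k$ everywhere.*
3. *$F_\tau-F'_\tau$ is Lipschitz with constant $2K\sqrt{\varepsilon_0\tau}/k$.*

*Proof.* **Step 1: A dual formula.** Set $\tau_-=(1-2/K)\tau$ and
$$R_j(p)=\frac\tau{2K}\Big(\|m(p)\|^2+\int\|\omega\|^2dp\Big)+K\,\mathrm{KL}(p\|\mu_j).$$
Expanding the variances $u$ and $v$ in (1) gives
$$F_\tau(z)=\frac\tau2\|z\|^2-\sup_P\Big\{\langle\tau z,m(P)\rangle-\frac{\tau_-}2\|m(P)\|^2-\frac1k\sum_jR_j(p_j)\Big\}.$$

Let $g_j(h)=\sup_p\{\langle h,m(p)\rangle-R_j(p)\}$. This is the convex conjugate of $a\mapsto\inf\{R_j(p):m(p)=a\}$, which is proper and $(\tau/K)$-strongly convex. Hence $g_j$ is finite and convex, and its gradient is $(K/\tau)$-Lipschitz.

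The average $g=\frac1k\sum_jg_j$ is the conjugate of the proper convex function $a\mapsto\inf\{\frac1k\sum_jR_j(p_j):m(P)=a\}$. The conjugate of its sum with a quadratic is an infimal convolution (Rockafellar, 1970, Theorem 16.4). Therefore
$$F_\tau(z)=\frac\tau2\|z\|^2-\min_h\Big\{g(h)+\frac{\|\tau z-h\|^2}{2\tau_-}\Big\}.\tag{5}$$

The minimum in (5) is a Moreau envelope evaluated at $\tau z$. Its gradient in $z$ is therefore $(\tau^2/\tau_-)$-Lipschitz. Since $2\tau-\tau^2/\tau_-=(1-c)\tau$, part 1 follows.

**Step 2: Changing one block.** Neighbors differ in a single block $j$, and $|\log(d\mu_j/d\mu'_j)|\le\varepsilon_0$ almost everywhere. For every $p$, the divergences $\mathrm{KL}(p\|\mu_j)$ and $\mathrm{KL}(p\|\mu'_j)$ are thus both infinite or differ by at most $\varepsilon_0$. This proves part 2. It also shows that $\Delta=g_j-g'_j$ satisfies $|\Delta|\le K\varepsilon_0$.

Convexity of $g_j$ and smoothness of $g'_j$ give
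$$2K\varepsilon_0\ge\Delta(h+w)-\Delta(h)\ge\langle\nabla\Delta(h),w\rangle-\frac K{2\tau}\|w\|^2 .$$
Taking $w=(\tau/K)\nabla\Delta(h)$ yields $\|\nabla\Delta(h)\|\le2K\sqrt{\varepsilon_0/\tau}$. Hence
$$\sup_h\|\nabla g(h)-\nabla g'(h)\|\le\frac{2K}k\sqrt{\varepsilon_0/\tau}.\tag{6}$$

**Step 3: Passing to the potential.** Fix $z$, and let $h,h'$ be the minimizers in (5) for the two datasets. Then $h+\tau_-\nabla g(h)=\tau z=h'+\tau_-\nabla g'(h')$, so
$$h-h'+\tau_-\big(\nabla g(h)-\nabla g(h')\big)=\tau_-\big(\nabla g'(h')-\nabla g(h')\big).$$
Take the inner product with $h-h'$ and use the monotonicity of $\nabla g$. This bounds $\|h-h'\|$ by $\tau_-$ times the right side of (6). Finally, (5) gives $\nabla F_\tau(z)-\nabla F'_\tau(z)=(\tau/\tau_-)(h-h')$, which proves part 3. $\square$

*Proof of Lemma 3.1.* Condition on $z_{t-1}$. By Lemma A.3(2), changing one record multiplies the unnormalized density of $z_t$, and its integral, by factors within $e^{\pm K\varepsilon_0/k}$. Round $t$ is therefore $(2K\varepsilon_0/k)$-DP.

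By Lemma A.3(1) and (3), together with Lemma A.2, round $t$ is also zCDP with parameter
$$\frac{4K^2\varepsilon_0\tau_t/k^2}{2(1-c)\tau_t}=\frac{2K^2\varepsilon_0}{(1-c)k^2}.$$
Sum over the $T$ rounds and apply (4). The draw $z_0$ and the set $\mathcal C$ use no sensitive data. $\square$

## B. Derivation of the estimation error bound

Fix the dataset. We compare $z_t$ with the Gaussian $\gamma_t=\mathcal N(\bar m,I/\tau_t)$. Each iterate contains a large amount of Gaussian noise, but its law stays close to $\gamma_t$ by a margin that does not depend on $d$.

**Step 1: Two bounds on the potential.** For a tuple $P$, let $\bar p=\frac1k\sum_jp_j$. Let $\bar\omega$ be the average of $K$ points $\omega_1,\dots,\omega_K$. Then
$$\mathbb E_{\bar p^{\otimes K}}\|z-\bar\omega\|^2=\|z-m(P)\|^2+\frac{v(P)}K,\qquad\mathrm{KL}(\bar p^{\otimes K}\|\bar\mu^{\otimes K})\le\frac Kk\sum_j\mathrm{KL}(p_j\|\mu_j),$$
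where the inequality uses joint convexity of KL.

The Gibbs variational inequality states that $\mathbb E_Qf+\mathrm{KL}(Q\|Q_0)\ge-\log\mathbb E_{Q_0}e^{-f}$. Since $u(P)\ge0$, it gives
$$e^{-F_\tau(z)}\le\mathbb E_{\bar\mu^{\otimes K}}\,e^{-\tau\|z-\bar\omega\|^2/2}.$$
Integrating over $z$ yields
$$\int e^{-F_\tau(z)}\,dz\le(2\pi/\tau)^{d/2}.\tag{7}$$

In the other direction, choosing $P=(\mu_1,\dots,\mu_k)$ in (1) gives $F_\tau(z)\le\frac\tau2\|z-\bar m\|^2+\tau V/K$.

Define $\Lambda_t(z)=\frac{\tau_t}2\|z-\bar m\|^2-F_{\tau_t}(z)$. The two bounds say that
$$\mathbb E_{\gamma_t}e^{\Lambda_t}\le1,\qquad\Lambda_t\ge-\frac{\tau_tV}K\ \text{ everywhere}.\tag{8}$$

**Step 2: One round from a Gaussian start.** Let $Q_t(a)$ be the law of $z_t$ given $z_{t-1}=a$. Define the reference kernel
$$Q^\circ_t(a)=\mathcal N\Big(\frac{a+\bar m}2,\frac I{2\tau_t}\Big).$$
Its density is proportional to $\exp(-\frac{\tau_t}2\|z-a\|^2-\frac{\tau_t}2\|z-\bar m\|^2)$. It maps $\gamma_{t-1}$ to $\gamma_t$, because $\frac1{4\tau_{t-1}}+\frac1{2\tau_t}=\frac1{\tau_t}$. Moreover,
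$$\frac{dQ_t(a)}{dQ^\circ_t(a)}=\frac{e^{\Lambda_t}}{Z_t(a)},\qquad Z_t(a)=\mathbb E_{Q^\circ_t(a)}e^{\Lambda_t}.$$

For $a\sim\gamma_{t-1}$, Jensen's inequality and (8) give
$$\mathbb E_a\,\mathrm{KL}\big(Q^\circ_t(a)\|Q_t(a)\big)=\mathbb E_a\log Z_t(a)-\mathbb E_{\gamma_t}\Lambda_t\le\log\mathbb E_{\gamma_t}e^{\Lambda_t}+\frac{\tau_tV}K\le\frac{\tau_tV}K .$$

By Lemma A.3(1), Fact A.1 applies to $Q_t(a)$ with $s=(1-c)\tau_t$. Mixing optimal couplings over $a$ gives
$$W_2^2(\gamma_{t-1}Q_t,\gamma_t)\le\mathbb E_aW_2^2\big(Q_t(a),Q^\circ_t(a)\big)\le\frac{2V}{(1-c)K}.\tag{9}$$
This bound involves neither $\tau_t$ nor $d$.

**Step 3: Accumulation over rounds.** The log density ratio of $Q_t(a)$ and $Q_t(a')$ is affine with gradient $\tau_t(a-a')$. Lemma A.2 gives
$$W_2\big(Q_t(a),Q_t(a')\big)\le\frac{\|a-a'\|}{1-c}.\tag{10}$$

Let $\widetilde z_t$ be the chain with the same kernels $Q_t$, started from $\widetilde z_0\sim\gamma_0$. Let $w_t$ be the $W_2$ distance between the law of $\widetilde z_t$ and $\gamma_t$. Then $w_0=0$. The triangle inequality, (9) and (10) give
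$$w_t\le\frac{w_{t-1}}{1-c}+\sqrt{\frac{2V}{(1-c)K}} .$$
By (4), $(1-c)^{2T}\ge0.9$. Therefore
$$w_T^2\le\frac{2T^2V}{(1-c)^{2T}K}\le\frac{\alpha V}2.\tag{11}$$

**Step 4: The final projection.** Let $\nu$ be the value of $\bar\mu$ when all sensitive parts are set to a fixed value. Each block has $n$ records, so every possible $\bar\mu$ satisfies $\bar\mu\le e^{n\varepsilon_0}\nu$. For $\xi\sim\mathcal N(0,I)$ and $s>0$, Jensen's inequality gives
$$s\sup_{\theta\in\mathcal C}\langle\xi,\theta\rangle\le n\varepsilon_0+\log\int e^{s\langle\xi,\omega\rangle}d\nu(\omega).$$
The right side has expectation at most $n\varepsilon_0+s^2B^2/2$. Optimizing over $s$ yields $\mathbb E\sup_{\theta\in\mathcal C}\langle\xi,\theta\rangle\le B\sqrt{2n\varepsilon_0}$.

Let $\theta^\circ=\Pi_{\mathcal C}(\bar m+\xi/\sqrt{\tau_T})$. Since $\bar m\in\mathcal C$, the optimality condition for the projection gives
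$$\|\theta^\circ-\bar m\|^2\le\langle\xi,\theta^\circ-\bar m\rangle/\sqrt{\tau_T}.$$
In particular $\|\theta^\circ-\bar m\|\le\|\xi\|/\sqrt{\tau_T}$. Using $\tau_T\ge32D/(\beta^2B^2)$, we obtain
$$\mathbb E\|\theta^\circ-\bar m\|^2\le\min\Big\{\frac d{\tau_T},\;B\sqrt{\frac{2n\varepsilon_0}{\tau_T}}\Big\}\le\frac{\beta B^2}4 .$$
Projection is nonexpansive. Coupling $\widetilde z_T$ optimally with $\gamma_T$ and using (11),
$$\mathbb E\|\Pi_{\mathcal C}(\widetilde z_T)-\bar m\|^2\le2w_T^2+\frac{\beta B^2}2\le\alpha V+\frac{\beta B^2}2.\tag{12}$$

**Step 5: The actual start.** By Pinsker's inequality, the laws of $z_0$ and $\widetilde z_0$ are within total variation distance $\|\bar m\|\sqrt{\tau_0}/2\le\beta/8$. The two chains use the same kernels, so this bound also holds for their outputs. The squared error is at most $4B^2$. Replacing $\widetilde z_T$ by $z_T$ in (12) therefore adds at most $\beta B^2/2$, which proves (2).

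For (3), combine (2) with the inequality
$$\|\widehat\theta_{\rm AMP}-\theta\|^2\le(1+\alpha)\|\bar m-\theta\|^2+(1+1/\alpha)\|\widehat\theta_{\rm AMP}-\bar m\|^2$$
and the identity $\|\bar m-\theta\|^2+V=\int\|\omega-\theta\|^2d\bar\mu$. This proves Theorem 3.2. $\square$

## C. Derivation of the lower bounds

*Proof of Proposition 4.1.* Put $b=n\varepsilon_0/2\ge20$ and $M=\lfloor e^b/100\rfloor$, so that $\log M\ge b-5$. Each label is a choice among $M$ responses. Under hypothesis $j$ every label equals $j$, and the target is the basis vector $e_j$.

The base estimator returns $e_j$ with probability proportional to $\exp(\varepsilon_0N_j/2)$, where $N_j$ is the number of labels equal to $j$. It is $\varepsilon_0$-DP, and its MSE is at most $2Me^{-b}\le1/50$.

Suppose an estimator using $N$ records has MSE at most $1/8$ under every hypothesis. Under hypothesis $j$ it lands in $\{\theta:\|\theta-e_j\|^2<1/2\}$ with probability at least $3/4$. These sets are disjoint.

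Under $\varepsilon$-DP, group privacy gives $1\ge\frac34Me^{-N\varepsilon}$, and hence $N\varepsilon\ge b/2$. Under $\rho$-zCDP, group privacy bounds the KL divergence between any two output laws by $\rho N^2$ (Bun & Steinke, 2016). Fano's inequality then gives $\rho N^2\ge\frac34\log M-\log2\ge b/2$. $\square$

*Proof of Theorem 4.2.* Put
$$b=\log(1/\delta),\quad M=\lceil\delta^{-1/2}\rceil,\quad q=\lceil2b/\varepsilon_0\rceil+2,\quad n=\lceil3qM^{1-1/q}\rceil .$$
Since $b\ge\varepsilon_0$, we have $4\le q\le5b/\varepsilon_0$, and so $M^{1/q}\ge e^{\varepsilon_0/10}$. Hence
$$n\le4qMe^{-\varepsilon_0/10}\le M/\Gamma\le M .$$
The family consists of all uniform distributions on $M$ distinct points of $\Theta_2$ whose pairwise distances are at most $1/50$.

**Step 1: The weakly private estimator.** We use the thresholded histogram of Korolova et al. (2009). Add Laplace noise of scale $2/\varepsilon_0$ to the count of each point present in the data. Retain the points whose noisy count exceeds $1+2b/\varepsilon_0$. Output a uniformly random retained point, or $0$ if there is none.

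For two neighbors, the counts of their common points differ by at most $2$ in $\ell_1$ norm. Each dataset contains at most one other point, and that point is retained with probability $\delta/2$. The estimator is therefore $(\varepsilon_0,\delta)$-DP.

A given support point occurs at least $q$ times with probability at least
$$\binom nqM^{-q}(1-1/M)^{n}\ge\frac14\Big(\frac n{qM}\Big)^q\ge\frac{3^q}{4M}>\frac{20}M .$$
Multinomial counts are negatively associated (Dubhashi & Ranjan, 1998). Thus all counts are below $q$ with probability at most $(1-20/M)^M\le e^{-20}$. A point with count at least $q$ is discarded with probability at most $e^{-\varepsilon_0/2}/2$. Every support point lies within $1/50$ of the mean. The MSE is therefore at most $1/2500+4(e^{-20}+e^{-15})<10^{-3}$.

**Step 2: A random member of the family.** The lower bound is a tracing argument in the style of Bun et al. (2014) and Dwork et al. (2015). Consider a $(1,\delta)$-DP estimator using $N\le M$ records. By projecting its inputs and its output onto $\Theta_2$, we may assume that it accepts all records in $\mathbb R^d$ and that $\|\widehat\theta\|\le2$. Below, $o(1)$ refers to $d\to\infty$ with $M$ fixed, uniformly over such estimators.

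Draw $\theta,\xi_1,\dots,\xi_M$ independently from $\mathcal N(0,I/d)$, and let $a_i=\theta+\xi_i/100$. The uniform distribution on these points belongs to the family with probability $1-o(1)$. Draw the records by sampling $N$ independent uniform indices, and let $N_i$ be the number of occurrences of index $i$.

Let $S=\mathbf1\mathbf1^\top+10^{-4}I_M$ and $r_i=\sum_l(S^{-1})_{il}\,a_l$. In each coordinate, $(a_1,\dots,a_M)$ has covariance $S/d$. Computing covariances gives three facts:

- $r_i$ is independent of $(a_l)_{l\ne i}$.
- $r_i\sim\mathcal N(0,(S^{-1})_{ii}I/d)$, with $(S^{-1})_{ii}\le10^4$.
- $\mathbb E[\theta\mid a_1,\dots,a_M]=\sum_ir_i$.

In particular, $\mathbb E\langle\widehat\theta,\theta\rangle=\sum_i\mathbb E\langle\widehat\theta,r_i\rangle$.

**Step 3: Privacy rules out correlation.** Let $\widehat\theta^{(i)}$ be the output when all copies of $a_i$ are replaced by $0$. Given the indices, it is independent of $r_i$. By Chebyshev's inequality, $\langle\widehat\theta^{(i)},r_i\rangle>d^{-1/4}$ has conditional probability at most $4\cdot10^4/\sqrt d$.

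Apply group privacy for $N_i$ records, conditionally on the points and the indices, and then average. Since $\mathbb Ee^{N_i}\le e^{e-1}<6$,
$$\mathbb P\big[\langle\widehat\theta,r_i\rangle>d^{-1/4}\big]\le\mathbb E\big[e^{N_i}\big]\Big(\frac{4\cdot10^4}{\sqrt d}+\delta\Big)\le6\delta+o(1).$$
Also $\mathbb E[\|r_i\|\,\mathbb 1\{\|r_i\|>101\}]=o(1)$. Hence $\mathbb E\langle\widehat\theta,r_i\rangle\le2\cdot101\cdot6\delta+o(1)$. As $M\delta\le2e^{-15}$, summing over $i$ gives
$$\mathbb E\langle\widehat\theta,\theta\rangle\le10^{-3}+o(1),\qquad\text{so}\qquad\mathbb E\|\widehat\theta-\theta\|^2\ge0.998-o(1).$$

The mean $\bar a=\frac1M\sum_ia_i$ satisfies $\mathbb E\|\bar a-\theta\|^2\le10^{-4}$. Therefore $\mathbb E\|\widehat\theta-\bar a\|^2\ge0.9$ for large $d$. Draws outside the family contribute $o(1)$ to this expectation, because fourth moments are bounded. Some member of the family thus has MSE at least $1/2$. Since $\Gamma n\le M$, the theorem follows. $\square$

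*Proof of Proposition 4.3.* The two values of $p=\mathbb P[y=1]$ are at most $e^{-\varepsilon_0}$ and differ by at least $e^{-\varepsilon_0-1}/4$. RR maps $p$ to $\sigma(-\varepsilon_0)+p\tanh(\varepsilon_0/2)$. The two resulting probabilities are at most $2e^{-\varepsilon_0}$ and differ by $\Omega(e^{-\varepsilon_0})$. By Chebyshev's inequality, thresholding the average of $O(e^{\varepsilon_0})$ reports identifies $\theta^*$ with error probability at most $1/200$.

Conversely, MSE at most $1/16$ gives a test whose two error probabilities are at most $1/4$. By Pinsker's inequality, the two transcript laws then have KL divergence at least $1/2$. For a sequentially interactive $\varepsilon$-DP local protocol on $N$ i.i.d. records with laws $P_0$ or $P_1$, this divergence is at most $4N(e^\varepsilon-1)^2\|P_0-P_1\|_{\rm TV}^2$ (Duchi et al., 2018). Here $\|P_0-P_1\|_{\rm TV}\le e^{-\varepsilon_0}$, and the claim follows. $\square$

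*Proof of Proposition 4.4.* For the first claim, output the observed prompt together with its RR label.

For the second, draw $f$ uniformly at random. The $N$ prompts are distinct except with probability at most $N^2/(2M)$. Condition on distinct prompts. For each $s$, flipping $f(s)$ changes at most one label and preserves the law of $f$. Hence
$$\mathbb P\big[\text{output}=(s,f(s))\big]\le e^\varepsilon\,\mathbb P\big[\text{output}=(s,1-f(s))\big].$$
Summing over $s$ bounds the conditional success probability by $\sigma(\varepsilon)$. $\square$
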